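# The Optimal Service Ratio of Overloaded Edge Servers with Poisson Arrivals and Long Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nguyen et al. raise the service ratio of an edge server by recomputing an optimal schedule whenever a task arrives. We determine how far this approach can be improved when the system is overloaded and deadlines are long. We assume Poisson arrivals, negligible transmission delay, and bounded task sizes whose density is continuous and positive at the fluid admission threshold. Relative deadlines are independent of sizes, have mean $D\to\infty$, and lie between $\log^3D$ and $O(D)$. On any fixed network that satisfies a resource pooling condition, the best online policy falls short of the fluid service ratio by $(1+o(1))\Gamma/D^2$, for an explicit constant $\Gamma$. A threshold policy attains this value. Seeing $o(D^2)$ time units into the future does not change the constant, while seeing much further than $D^2$ divides it by exactly six. In contrast, on a single server, optimal rescheduling at every arrival falls short by $\Theta(1/D)$ for a common deadline, by $\Omega(D^{-2/3})$ for uniform deadlines, and by $\Omega(1/\log^3D)$ for a mixture of two deadline classes.

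**Index Terms**—Admission control, computation offloading, deadline scheduling, lower bounds, online scheduling.

## I. Introduction

### A. Background

An edge server that receives more work than it can finish must decide which tasks to give up. Its performance is measured by the service ratio, the fraction of tasks that meet their deadlines. Nguyen et al. [1] study this measure for users who generate Poisson streams of tasks and offload them to nearby single-core servers.

Their scheduler scans the waiting tasks from smallest to largest and keeps a task if the kept set remains feasible. This maximizes the number of on-time tasks among those present, and it is repeated at every arrival. We call it the *rescheduling scheme*. In the simulations of [1], it shares the highest service ratio with the Moore–Hodgson algorithm.

### B. Motivation and Main Contributions

A schedule that is optimal for the present tasks need not be optimal in the long run. The authors of [1] name unknown future arrivals as a cause of lost service, but do not quantify the loss. Three questions remain: *i)* what is the best service ratio of any online policy, *ii)* how much would knowledge of the future add, and *iii)* how close does rescheduling come?

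We answer them for overloaded systems as the mean relative deadline $D$ grows, under Assumptions 1–3 of Section III. A volume argument bounds the service ratio by a constant $R^*$, and we call the shortfall from $R^*$ the *gap*. Our contributions are as follows.

1. We prove that every online policy has gap at least $(1-o(1))\Gamma/D^2$. The bound allows randomization, late rejection, preemption, migration, and a lookahead of $o(D^2)$ time units.
2. We give a non-preemptive online policy that matches this bound, including the constant. It needs the arrival statistics, but users never inspect a server's queue.
3. We prove that with the entire future known, or with lookahead much longer than $D^2$, the optimal gap is $(1+o(1))\Gamma/(6D^2)$.
4. We prove that on a single server the rescheduling scheme has gap $\Omega(1/\ell)$, where $\ell\le(1+o(1))D$ is determined by the lower tail of the deadline distribution. Its gap therefore exceeds the online optimum by a factor $\Omega(D)$, and in one example by $\Omega(D^2/\log^3D)$.

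Section II reviews earlier work, and Section III gives the model and the theorems. Section IV presents the optimal policies and the matching lower bounds. Section V analyzes rescheduling, and Section VI concludes.

## II. Related Work

For a fixed set of tasks, the greedy rule of [1] is the first of two algorithms in Moore's paper [2]. Menezes and Plaxton [3] describe its history and structure and give a fast implementation. These results do not concern repeated use of the rule under random arrivals.

Queues served by earliest deadline first (EDF) near critical load were analyzed by Doytchinov et al. [4] and Kruk et al. [5]. We take from them the idea that the mean deadline acts as a buffer size. The objective in [5] is lost work, so there is no reason to select tasks by size. Our condition on the network is a form of the resource pooling condition of Harrison and López [6].

Inverse-square laws are known for other queueing tradeoffs, beginning with the power–delay tradeoff of Berry and Gallager [7]. Qu and Varma [8] study regret against mean queue length. Xu [9] and Bray [10] determine how much lookahead is needed in other admission control problems.

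The closest mathematical work concerns following a Brownian path inside a tube with least energy. Lifshits and Setterqvist [11] solved the adaptive problem with a tangent-shaped drift and proved that the clairvoyant problem has a limiting constant. Lifshits and Podchishchailov [12] evaluated that constant. The tangent drift, the factor $\pi^2$, and the ratio six in our results all come from this Brownian problem.

Our contribution is to show that the scheduling problem reduces to it in both directions, with no loss in the constant, despite unequal deadlines, delayed rejections and restricted offloading. To our knowledge, neither the optimal gap nor a lower bound on the gap of rescheduling was known.

## III. System Model and Problem Formulation

### A. System Model

There are $E$ single-core servers with positive capacities $f=(f_1,\dots,f_E)$, normalized so that $\sum_ef_e=1$. User $k\in[1:K]$ generates tasks by an independent Poisson process of rate $\lambda_k$ and may offload them to a nonempty set $\mathcal S_k$ of servers. Let $\lambda=\sum_k\lambda_k$.

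Task $j$ has arrival time $t_j$, size $\alpha_j\in(0,1]$ in cycles, relative deadline $d_j$, and absolute deadline $\beta_j=t_j+d_j$. All sizes and relative deadlines are independent copies of random variables $\alpha$ and $d$. A task on server $e$ runs for $\alpha_j/f_e$ time units without preemption. It is *served* if it finishes by $\beta_j$. We omit the transmission delays and channel limits of [1].

The law of $d$ depends on $D\to\infty$, and everything else is fixed. Write $L=\log D$.

**Assumption 1 (overload).** The size $\alpha$ has a density $g$, and some $\theta\in(0,1)$ satisfies $\lambda\mathbb E[\alpha;\alpha\le\theta]=1$. The density is continuous and positive at $\theta$.

**Assumption 2 (long deadlines).** We have $\mathbb Ed=D$ and $L^3\le d\le H$, where $H=C_0D$ for a constant $C_0\ge1$.

**Assumption 3 (pooling).** Every nonempty proper subset $\mathcal B$ of the servers satisfies $\sum_{k:\mathcal S_k\subseteq\mathcal B}\lambda_k/\lambda<\sum_{e\in\mathcal B}f_e$.

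Assumption 3 is vacuous for one server. It also holds for a ring of equal servers with one user of equal rate attached to each neighboring pair.

### B. Problem Formulation

A policy has *lookahead* $h\in[0,\infty]$ if its actions at time $t$ depend only on independent randomness and on tasks arriving by $t+h$. It is *online* if $h=0$. Let $\mathcal N(T)$ count the served tasks that arrive by time $T$. The service ratio is $R=\limsup_{T\to\infty}\mathbb E\mathcal N(T)/(\lambda T)$. Define

$$
R^*=\mathbb P(\alpha\le\theta),\qquad \sigma^2=\lambda\mathbb E[\alpha^2;\alpha\le\theta],\qquad \kappa=\lambda g(\theta)\theta^3,\qquad \Gamma=\frac{\pi^2\sigma^4}{2\lambda\kappa}.
$$

The gap of a policy is $R^*-R$. Let $\Delta_h$ be the infimum of the gap over policies with lookahead $h$.

**Theorem 1.** *Under Assumptions 1–3, as $D\to\infty$:*

*(a) If $h=o(D^2)$, and in particular if $h=0$, then $\Delta_h=(1+o(1))\,\Gamma/D^2$.*

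*(b) If $h/D^2\to\infty$ or $h=\infty$, then $\Delta_h=(1+o(1))\,\Gamma/(6D^2)$.*

*The lower bounds do not need Assumption 3, and they hold even with preemption and migration.*

For the second theorem, let $m(y)=\mathbb E(y-d)^+$. The ratio $m(y)/y$ is nondecreasing from 0 to 1, so a unique $\ell>0$ satisfies $m(\ell)=\sqrt\ell$. Since $(y-D)^+\le m(y)\le(y-L^3)^+$, we have $L^3<\ell\le(1+o(1))D$.

**Theorem 2.** *Let $E=1$, and let Assumptions 1 and 2 hold. For large $D$, the rescheduling scheme has gap at least $c/\ell$, where $c>0$ depends only on $\lambda$ and $g$. If $d=D$ for all tasks, its gap is $\Theta(1/D)$.*

**Example 1.** Take one server, $\lambda=8$, and sizes uniform on $(0,1]$. Then $\theta=R^*=1/2$, $\sigma^2=1/3$ and $\kappa=1$. For each deadline law below, the optimal gap is asymptotic to $\pi^2/(144D^2)$ online and to $\pi^2/(864D^2)$ with the future known.

| Law of $d$ | Asymptotic value of $\ell$ | Gap of rescheduling |
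|---|---|---|
| Always $D$ | $D$ | $\Theta(1/D)$ |
| Uniform on $[L^3,\,2D-L^3]$ | $(4D)^{2/3}$ | $\Omega(D^{-2/3})$ |
| $L^3$ or $2D-L^3$, equally likely | $L^3$ | $\Omega(1/\log^3D)$ |

### C. Penalties and Blocks

Call task $j$ *short* if $\alpha_j\le\theta$ and *long* otherwise. Its *penalty* per cycle is $\nu_j=|1/\theta-1/\alpha_j|$. Thus $1=\alpha_j/\theta+\alpha_j\nu_j$ for a short task and $1=\alpha_j/\theta-\alpha_j\nu_j$ for a long one. Summing these identities shows that any random set $\mathcal A$ of tasks arriving in $[0,T]$, of total size $\alpha(\mathcal A)$, satisfies

$$
\lambda R^*T-\mathbb E|\mathcal A|=\mathbb E\Big[\frac{T-\alpha(\mathcal A)}{\theta}+\sum_{\text{short }j\notin\mathcal A}\alpha_j\nu_j+\sum_{\text{long }j\in\mathcal A}\alpha_j\nu_j\Big].\tag{1}
$$

The first sum ranges over tasks arriving in $[0,T]$. The served tasks have $\alpha(\mathcal A)\le T+H$, so every gap is nonnegative.

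An event holds *with high probability* (w.h.p.) if it fails with probability $O(D^{-c})$ for every constant $c$. The variables that we bound on such events have second moments polynomial in $D$. By Cauchy–Schwarz, the exceptional events therefore contribute negligibly to expectations. All $o(\cdot)$ terms are deterministic and uniform over blocks and policies. The parameter $\epsilon>0$ is small and is fixed before $D\to\infty$.

If $N$ is the total size of the tasks in a fixed region of the marked Poisson process and $\mu=\mathbb EN$, Bernstein's inequality gives

$$
\mathbb P\big(|N-\mu|>\sqrt\mu\,L+L^2\big)\le2e^{-L^2/2}.\tag{2}
$$

We apply (2) to polynomially many regions with endpoints on a grid, and pass to real endpoints by monotonicity.

Let $X(t)$ be the total size of the short tasks arriving by time $t$, minus $t$. It has mean zero and variance $\sigma^2t$. W.h.p., for all $s<t$ in a given interval of length at most $2D^4$,

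$$
|X(t)-X(s)|=O\big(\sqrt{t-s}\,L+L^2\big).\tag{3}
$$

For a length $\tau\in[D^{7/4},D^2]$, *block* $i$ is the interval $(i\tau,(i+1)\tau]$. Put $\xi_i=X((i+1)\tau)-X(i\tau)$.

**Lemma 1.** *Consider either the short or the long tasks arriving in one block, possibly extended by $H$ to the left. Let $F(\nu)$ be the total size of those with penalty at most $\nu$. W.h.p.,*

$$
F(\nu)=(1+o(1))\kappa\tau\nu+O(L^3)\qquad(0\le\nu\le D^{-1/2}),\tag{4}
$$

*and for all $0\le u\le DL^2$,*

$$
\Pi(u):=\int_0^{D^{-1/2}}(u-F(\nu))^+\,d\nu=(1+o(1))\frac{u^2}{2\kappa\tau}+o(\tau/D^2).\tag{5}
$$

*Proof.* See Appendix A. ∎

By (4), $F(D^{-1/2})>DL^2$. Hence $\Pi(u)$ is the least total penalty of $u$ cycles taken from these tasks. It is attained by taking them in order of increasing penalty.

## IV. Proposed Algorithm and Optimality Proof

### A. Threshold Admission with Balanced Offloading

By Assumption 3 and the weighted form of Hall's theorem, there is $\delta_0\in(0,\min_ef_e)$ with the following property. For every probability vector $q$ with $\|q-f\|_\infty\le\delta_0$, there are distributions $r_k(q)$ supported on $\mathcal S_k$ such that $\sum_k(\lambda_k/\lambda)r_k(q)=q$.

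Let $\tau=\lceil D^{7/4}\rceil$, and let $T\in[D^4,2D^4]$ be a multiple of $\tau$. Put $\omega=\pi/((1-2\epsilon)D)$. Define $\psi(z)=\tan(\omega z)$ for $|\omega z|\le\arctan L^3$, and $\psi(z)=L^3\operatorname{sgn}z$ otherwise.

**Algorithm 1.** Repeat the following epoch, restarting the clock and the counters $A_e=0$ each time.

1. At the start of block $i$, compute $A=\sum_eA_e$, $z_i=A-i\tau$, and $Y_e=A_e-f_eA$. Set the threshold $\theta_i$ by
$$
1/\theta_i=1/\theta+\sigma^2\omega\,\psi(z_i)/\kappa.\tag{6}
$$
Set $q=f-LY/\tau$. If $\|q-f\|_\infty>\delta_0$, set $q=f$ instead.
2. When user $k$ generates a task, reject it if its size exceeds $\theta_i$. Otherwise draw a server $e$ from $r_k(f)$ with probability $1-1/L$, and from $r_k(q)$ with probability $1/L$. Send the task to $e$ and add its size to $A_e$.
3. Each server runs non-preemptive EDF and never idles while a task waits.
4. At time $T$, discard all waiting tasks. Reject new arrivals for $1/\min_ef_e$ time units, so that running tasks finish.

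On a fixed network, a user decides in constant time. A server needs $O(\log n)$ time per task to maintain a heap of $n$ deadlines. The only coordination is one report from each server and one broadcast per block.

### B. Performance Analysis

A *threshold plan* is any rule that replaces (6) and chooses the thresholds from arrival times and sizes alone. In block $i$, let $U_i$ be the size of the admitted long tasks minus that of the rejected short tasks. Let $C_i$ be the sum of $\alpha_j\nu_j$ over both kinds. Then

$$
z_{i+1}=z_i+\xi_i+U_i.\tag{7}
$$

The next lemma shows that the network behaves like one buffer of size $D$, whatever the shape of the deadline distribution.

**Lemma 2.** *Suppose that a threshold plan w.h.p. satisfies $|\theta_i-\theta|\le\eta$ and $|z_i|\le(1-\epsilon)D/2$ throughout an epoch, where $\eta=o(1)$. Then Algorithm 1 with this plan has gap at most $\mathbb E\sum_iC_i/(\lambda T)+O(D^{-3})$.*

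*Proof.* See Appendix B. ∎

**Lemma 3.** *With rule (6), Algorithm 1 has gap at most $(1+O(\epsilon))\Gamma/D^2$ for large $D$.*

*Proof.* We first check the hypotheses of Lemma 2. Clearly $|\theta_i-\theta|=O(L^3/D)$. By (3) and (4), w.h.p. every block has $|\xi_i|+|U_i|=o(D)$.

Put $b=(1-2\epsilon)D/2$. If $z_i\ge b$, then $\psi(z_i)=L^3$, and (4) gives $U_i\le-c\tau L^3/D$ for a constant $c>0$. Consider a run of blocks that all start at or above $b$. It begins below $b+o(D)$. By (3), during a time $y$ of this run, $z$ rises by at most

$$
O(\sqrt y\,L+L^2)-cyL^3/D=O(D/L).
$$

The same argument applies below $-b$. Hence w.h.p. $|z_i|\le b+o(D)\le(1-\epsilon)D/2$ for all $i$.

Now condition on the past at the start of block $i$. Write $\psi=\psi(z_i)$ and $\delta=z_{i+1}-z_i$. The mean of $F(\nu)$ is $(1+o(1))\kappa\tau\nu$, as computed in Appendix A. Therefore

$$
\mathbb EC_i=(1+o(1))\frac{\sigma^4\omega^2\tau}{2\kappa}\psi^2,\qquad
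\mathbb E\delta=-(1+o(1))\sigma^2\omega\tau\psi,\qquad
\mathbb E\delta^2=(1+o(1))\sigma^2\tau.
$$

The last estimate uses $|\mathbb E\delta|=O(D^{3/4}L^3)=o(\sqrt\tau)$.

Let $V(z)=(1+\epsilon)(\sigma^2\omega/\kappa)\int_0^z\psi(x)\,dx\ge0$. Almost everywhere,

$$
V''(z)\le(1+\epsilon)(\sigma^2\omega^2/\kappa)(1+\psi(z)^2).
$$

The function $\log(1+\psi(z)^2)$ is $2\omega L^3$-Lipschitz, and w.h.p. $|\delta|=O(\sqrt\tau L)$. So this bound on $V''$ changes by a factor $1+o(1)$ during the step. Taylor's formula gives

$$
\mathbb E[C_i+V(z_{i+1})-V(z_i)]\le\frac{\sigma^4\omega^2\tau}{2\kappa}\Big[\psi^2-2(1+\epsilon)\psi^2+(1+\epsilon)(1+\psi^2)+o(1+\psi^2)\Big].
$$

The bracket equals $1+\epsilon-\epsilon\psi^2+o(1+\psi^2)$, which is at most $1+2\epsilon$ for large $D$. Sum over the epoch, use $V(z_0)=0$ and $V\ge0$, and apply Lemma 2. ∎

### C. Optimality Proof

We now consider an arbitrary policy, which may postpone the rejection of a task until its deadline. We redefine $z_i$, $U_i$ and $C_i$ in terms of the tasks that it eventually serves.

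Let $Z_i$ be the remaining size, at time $i\tau$, of the short tasks that have arrived and will be served. Put $z_i=Z_i-D/2$. For block $i$, let:

- $I_i$ be the number of available cycles not spent on served tasks;
- $x_{ij}$ be the number of cycles spent on the served long task $j$;
- $\mathcal R_i$ be the set of short tasks that arrive in the block and are not served.

Define

$$
U_i=I_i+\sum_jx_{ij}-\sum_{j\in\mathcal R_i}\alpha_j,\qquad
C_i=\frac{I_i}{\theta}+\sum_jx_{ij}\nu_j+\sum_{j\in\mathcal R_i}\alpha_j\nu_j.
$$

A block offers $\tau$ cycles in total, so (7) holds again. By (1),

$$
\lambda R^*n\tau-\mathbb E\mathcal N(n\tau)\ge\mathbb E\sum_{i<n}C_i-H/\theta.\tag{8}
$$

**Lemma 4.** *For each block $i$, w.h.p. over the input, every schedule satisfies $|z_i|,|z_{i+1}|\le(1+o(1))D/2$ and*

$$
C_i\ge(1-o(1))\frac{U_i^2}{2\kappa\tau}-o(\tau/D^2).\tag{9}
$$

*Proof.* We have $0\le Z_i\le M_i$, where $M_i$ is the total size of the short tasks with $t_j\le i\tau<\beta_j$. Sizes and deadlines are independent, so $\mathbb EM_i\le D$. The first claim follows from (2). Then (3) and (7) give $|U_i|\le DL^2$.

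If $U_i<0$, the tasks in $\mathcal R_i$ have total size at least $|U_i|$. If $U_i\ge0$, at least $U_i$ cycles are unused or spent on served long tasks. Those tasks arrived in the block or at most $H$ before it, and an unused cycle is charged $1/\theta>D^{-1/2}$. In either case $C_i\ge\Pi(|U_i|)$ for the corresponding family of tasks. Apply (5). ∎

**Lemma 5.** *If $h=o(D^2)$, then $\Delta_h\ge(1-o(1))\Gamma/D^2$.*

*Proof.* Take $\tau=D^{3/2}(H+h)^{1/4}$. Then

$$
D^{7/4}\le\tau=o(D^2),\qquad H+h=o(\tau),\qquad D\sqrt{H+h}=o(\tau).
$$

Fix a convex $C^3$ function $v$ on $\mathbb R$, with bounded first three derivatives, such that

$$
v(x)=-\frac{\sigma^2}{\kappa}\log\cos\frac{\pi x}{1+3\epsilon}\qquad(|x|\le1/2+\epsilon).
$$

Set $V(z)=v(z/D)$, so that $V^{(p)}=O(D^{-p})$ for $p=1,2,3$. For $|z|\le(1/2+\epsilon)D$,

$$
\sigma^2V''(z)-\kappa V'(z)^2=\frac{\pi^2\sigma^4}{\kappa(1+3\epsilon)^2D^2}.\tag{10}
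$$

Put $\hat z=z_i+\xi_i$. Convexity gives $V(z_{i+1})\ge V(\hat z)+V'(\hat z)U_i$. Add (9) and minimize over $U_i$. This shows that w.h.p.

$$
C_i+V(z_{i+1})\ge V(\hat z)-\tfrac12\kappa\tau V'(\hat z)^2-o(\tau/D^2).
$$

The exceptional event is negligible, because $C_i\ge0$ and $|U_i|\le M_i+M_{i+1}+|\xi_i|$.

Expand both terms around $z_i$. The errors have expectation $O(\mathbb E|\xi_i|^3+\tau\mathbb E|\xi_i|)/D^3=O(\tau^{3/2}/D^3)$, which is $o(\tau/D^2)$. Thus

$$
\mathbb E[C_i+V(z_{i+1})-V(z_i)]\ge\mathbb E\big[V'(z_i)\xi_i+\tfrac12V''(z_i)\xi_i^2-\tfrac12\kappa\tau V'(z_i)^2\big]-o(\tau/D^2).
$$

The fate of each task present at time $i\tau$ is settled by time $i\tau+H$. So $z_i$ is determined by the policy's randomness and the arrivals up to $i\tau+H+h$.

Split $\xi_i=\xi'+\xi''$ at that time. Then $\xi''$ is independent of $(z_i,\xi')$, with mean zero and variance $(1-o(1))\sigma^2\tau$. Consequently

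$$
|\mathbb E[V'(z_i)\xi_i]|=|\mathbb E[V'(z_i)\xi']|=O(\sqrt{H+h}/D)=o(\tau/D^2).
$$

Since $V''\ge0$, we also have $\mathbb E[V''(z_i)\xi_i^2]\ge(1-o(1))\sigma^2\tau\,\mathbb EV''(z_i)$. By Lemma 4 and (10),

$$
\mathbb E[C_i+V(z_{i+1})-V(z_i)]\ge(1-o(1))\frac{\lambda\Gamma\tau}{(1+3\epsilon)^2D^2}.
$$

Sum over $i<n$. The quantities $\mathbb E|V(z_n)|$ are bounded, so (8) gives the result on letting $n\to\infty$, then $D\to\infty$, and then $\epsilon\to0$. ∎

Lemmas 3 and 5 prove Theorem 1(a). Lemmas 4 and 5 use only the total capacity, so they allow preemption, migration and arbitrary sets $\mathcal S_k$.

### D. Knowing the Future

We use two published results. Let $W$ be a standard Brownian motion. Let $J(S,r)$ be the infimum of $\int_0^S\phi'(t)^2dt$ over absolutely continuous $\phi$ with $\phi(0)=0$ and $\sup_{[0,S]}|\phi-W|\le r$. Define $J^0(S,r)$ in the same way, with the added constraint $\phi(S)=W(S)$.

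**Fact 1** ([11], with the constant from [12]). *If $S/r^2\to\infty$, then both $r^2J(S,r)/S$ and $r^2J^0(S,r)/S$ converge in mean to $\pi^2/24$.*

**Fact 2** ([13]). *The partial sums $X(n)$ of i.i.d. centered variables with variance $\sigma^2$ and a finite moment generating function near zero can be coupled with $W$ so that*

$$
\mathbb P\big(\max_{n\le N}|X(n)-\sigma W(n)|>C\log N+x\big)\le Ce^{-cx}\qquad(x>0),
$$

*where $C,c>0$ depend only on the distribution of the summands.*

For our process $X$ and $N\le D^3$, the coupling error is therefore at most $L^2$ w.h.p.

*Proof of Theorem 1(b).* Take $\tau=\lceil D^{7/4}\rceil$.

*Lower bound.* Consider any $n=\lceil D^{3/4}\rceil$ consecutive blocks, of total length $S=n\tau$. Measure time and $X$ from their start, and use the variables of Section IV-C. Let $\phi$ be linear on each block, with $\phi(0)=0$ and $\phi(i\tau)=X(i\tau)-z_i$ for $1\le i\le n$.

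W.h.p., $W$ oscillates by $o(D)$ within each block. By Lemma 4 and Fact 2, w.h.p. every schedule then has $|\phi-\sigma W|\le(1+\epsilon)D/2$ on $[0,S]$. The first block contributes $O(D^2/\tau)=o(S/D^2)$ to $\int\phi'^2$. In each later block the slope is $-U_i/\tau$, by (7). Hence w.h.p.

$$
\sum_iU_i^2/\tau\ge\sigma^2J\big(S,(1+\epsilon)D/(2\sigma)\big)-o(S/D^2).
$$

Fact 1 and (9) give

$$
\mathbb E\sum_iC_i\ge(1-o(1))\frac{\lambda\Gamma S}{6(1+\epsilon)^2D^2}.
$$

Sum over successive groups of blocks, apply (8), and let $\epsilon\to0$.

*Upper bound.* Choose $S=n\tau\le\min\{h,D^{5/2}\}$ with $S/D^2\to\infty$, and let the epoch consist of whole segments of length $S$. At the start of a segment, the policy sees all its tasks. It computes targets $z_0^*,\dots,z_n^*$ that minimize

$$
\mathcal E=\frac1\tau\sum_{i<n}(z_{i+1}^*-z_i^*-\xi_i)^2
$$

subject to $z_0^*=z_n^*=0$ and $|z_i^*|\le(1-2\epsilon)D/2$.

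To bound $\mathcal E$, put $r=(1-3\epsilon)D/(2\sigma)$ and let $\phi$ attain $J^0(S,r)$. By Fact 2, the targets

$$
X(i\tau)-\sigma\phi(i\tau)-\frac in\big(X(S)-\sigma W(S)\big)
$$

are feasible w.h.p. Cauchy–Schwarz and the triangle inequality then give $\sqrt{\mathcal E}\le\sigma\sqrt{J^0(S,r)}+L^2/\sqrt S$. On the exceptional event, the zero targets give $\mathcal E\le\sum_i\xi_i^2/\tau$. By Fact 1,

$$
\mathbb E\mathcal E\le(1+o(1))\frac{\pi^2\sigma^4S}{6(1-3\epsilon)^2D^2}.
$$

In each block, the policy chooses $\theta_i$ to bring $z_{i+1}$ as close as possible to its target. Sizes are at most one and almost surely distinct. By (3) and (4), w.h.p. all targets are met within one cycle, with $|U_i|\le DL^2$ and $|\theta_i-\theta|=O(D^{-1/2})$. So Lemma 2 applies.

Moreover, $C_i=\Pi(|U_i|)$, and $U_i$ differs from $z_{i+1}^*-z_i^*-\xi_i$ by at most two. By (5), the expected penalty of a segment is $(1+o(1))\mathbb E\mathcal E/(2\kappa)+o(S/D^2)$. The gap is therefore at most $(1+O(\epsilon))\Gamma/(6D^2)$. ∎

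## V. The Gap of the Rescheduling Scheme

Let $E=1$. When a task arrives at time $t$, let $r\le1$ be the remaining size of the running task. The scheme applies the greedy rule of [1] to the waiting tasks and the newcomer, with start time $t+r$. It discards the rejected tasks and runs the others by EDF without idling. Every task that it starts is served.

For the lower bound we need one further property, which is immediate from the greedy rule and also holds for Moore–Hodgson.

**Property P.** *If task $j$ is discarded at time $t$, there is $s\ge\beta_j$ with $t+r+Q>s$. Here $Q$ is the total size of the waiting tasks, including $j$ and the newcomer, that have size at most $\alpha_j$ and deadline at most $s$.*

The idea is that a temporary shortage of short tasks makes the scheme serve long ones. The scheme reacts to shortages on the time scale $\ell$, whereas Algorithm 1 spreads its reaction over the time scale $D^2$.

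*Proof of Theorem 2.* Call a task *light* if its size is at most $\theta+2a/\sqrt\ell$. Choose the constant $a>0$ so small that the light load $\rho$, the mean light work arriving per unit time, satisfies $1\le\rho\le1+1/(2\sqrt\ell)$. Call a task *costly* if its size exceeds $\theta+a/\sqrt\ell$. Every task that is not light is costly.

Consider a window of length $\ell/2$ starting after time $H$, and shift time so that it is $(0,\ell/2]$. We show that, with probability bounded away from zero, the scheme serves $\Omega(\sqrt\ell)$ costly tasks whose deadlines lie in the window. For the estimates, extend the Poisson process to the infinite past by fictitious tasks.

For $y\ge0$, define three total sizes of light tasks:

- $P_1(y)$ counts those with $t_j\le-y$ and $-y<\beta_j\le0$;
- $P_2(y)$ counts those with $0<\beta_j\le y$, for $y\le\ell/2$;
- $P_3(y)$ counts those with $t_j\le\ell/2$ and $\ell/2<\beta_j\le\ell/2+y$.

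These processes involve disjoint ranges of deadlines, so they are independent.

*Step 1: the outer ranges.* Both $P_1(y)$ and $P_3(y)$ have mean $\rho(y-m(y))$. The monotonicity of $m(y)/y$ gives $m(y)\ge y/\sqrt\ell-\sqrt\ell$ for all $y\ge0$. Therefore

$$
\rho(y-m(y))-y\le\sqrt\ell-\frac{y}{2\sqrt\ell}.\tag{11}
$$

The process $P_3$ has independent increments. The process $P_1$ is a difference of two such processes: the light work with $-y<\beta_j\le0$, minus the light work with $t_j>-y$ and $\beta_j\le0$.

Let $M$ be the centered version of any of these three processes with independent increments. Its jumps are at most one, and its variance grows at rate at most two. So $\exp(\pm xM(y)-2x^2y)$ is a supermartingale for $0<x\le1$. Take $x=1/(8\sqrt\ell)$. For either sign, the maximal inequality shows that, with probability at least $3/4$,

$$
\pm M(y)\le\frac{y}{4\sqrt\ell}+12\sqrt\ell\qquad\text{for all }y\ge0.
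$$

Together with (11), this shows that each of the following events has probability at least $1/2$:

$$
P_1(y)\le y+25\sqrt\ell\ \ \text{for all }y,\qquad\quad P_3(y)\le y+25\sqrt\ell\ \ \text{for all }y.\tag{12}
$$

*Step 2: a shortage inside the window.* By Donsker's theorem, $(P_2(x\ell)-\rho x\ell)/\sqrt\ell$ converges to $\sigma W(x)$ on $[0,1/2]$. Also $(\rho-1)x\ell\le\sqrt\ell/4$. Hence, with probability bounded away from zero,

$$
P_2(y)\le y-52\sqrt\ell\qquad\text{for all }y\in[\ell/4,\ell/2].\tag{13}
$$

Let $\mathcal J$ be the set of tasks that are both light and costly, with $d_j>\ell/2$ and $\beta_j\in(\ell/4,\ell/2]$. All of them arrive before time zero. Since $\mathbb P(d\le\ell/2)\le2m(\ell)/\ell=2/\sqrt\ell$, the number $|\mathcal J|$ is Poisson with mean $\Theta(\sqrt\ell)$. Thus (12), (13) and $|\mathcal J|=\Omega(\sqrt\ell)$ hold together with probability bounded away from zero.

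*Step 3: costly tasks are served.* Assume these events. If every task in $\mathcal J$ is served, we are done. Otherwise some $j\in\mathcal J$ is discarded at a time $t<\ell/2$. Let $s>\ell/4$ be given by Property P.

By (12) and (13), the light tasks with $t_j\le\ell/2$ and deadline in $(0,s]$ have total size at most $s-27\sqrt\ell$.

If $t\le0$, then $Q\le P_1(-t)+s-27\sqrt\ell\le s-t-2\sqrt\ell$. This contradicts Property P.

So $t>0$, and $j$ waited throughout $[0,t)$. The server was busy during that period. By EDF, each task started in $(0,t]$ has its deadline in $(0,\beta_j]$. These tasks have total size at least $t+r-1$. The light ones among them, together with the tasks counted in $Q$, have total size at most $s-27\sqrt\ell$. Property P now implies that the started tasks that are not light have total size more than $27\sqrt\ell-1$. At least $\sqrt\ell$ costly tasks with deadlines in the window are therefore served.

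*Step 4: the gap.* Each served costly task contributes $\alpha_j\nu_j\ge a/(\theta\sqrt\ell)$ to (1). So each window of length $\ell/2$ contributes $\Omega(1)$ in expectation, and the gap is $\Omega(1/\ell)$.

For $d=D$ we have $\ell\sim D$. The matching upper bound is proved in Appendix C. ∎

## VI. Conclusion

Under Assumptions 1–3, the best possible gap is asymptotically $\Gamma/D^2$ online and $\Gamma/(6D^2)$ with the future known. Both values depend on the deadlines only through their mean. Rescheduling optimally at each arrival loses more by a factor $\Omega(D)$, already on one server, and a minority of urgent tasks can make the factor much larger.

These results are asymptotic, and we have not optimized the constant in Theorem 2. We leave open the optimal gap for lookahead of order exactly $D^2$, and the gap of rescheduling on several servers.

## Appendix A: Proof of Lemma 1

A long task has penalty at most $\nu$ exactly when $\theta<\alpha\le1/(1/\theta-\nu)$. This interval has length $(1+o(1))\theta^2\nu$. By continuity of $g$ at $\theta$, such tasks bring

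$$
(1+o(1))\lambda g(\theta)\,\theta\cdot\theta^2\nu=(1+o(1))\kappa\nu
$$

cycles per unit time. The same computation applies to short tasks. Since $H=o(\tau)$, extending the block changes the mean by a factor $1+o(1)$.

Apply (2) on a grid of spacing $1/\tau$, and use $\sqrt\mu L\le\mu/L+L^3$. This proves (4). Integrating its two sides gives, for a constant $C$,

$$
(1-o(1))\frac{((u-CL^3)^+)^2}{2\kappa\tau}\le\Pi(u)\le(1+o(1))\frac{(u+CL^3)^2}{2\kappa\tau}.
$$

Finally, $2CuL^3\le u^2/L+C^2L^7$ and $L^7/\tau=o(\tau/D^2)$. This proves (5). ∎

## Appendix B: Proof of Lemma 2

We show that w.h.p. every admitted task with deadline at most $T$ is served. Write $A(t)$, $A_e(t)$ and $Y(t)$ for the counters at time $t$.

*Total work.* Within a block, the plan either admits long tasks or rejects short tasks, but not both. So $A(t)-t-(X(t)-X(i\tau))$ moves monotonically from $z_i$ to $z_i+U_i=z_{i+1}-\xi_i$. By (3), w.h.p.

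$$
|A(t)-t|\le(1-\epsilon)D/2+o(D)\qquad(0\le t\le T).\tag{14}
$$

*Balance.* Condition on all arrival times and sizes. W.h.p., (14) holds and each block contains at most $2\lambda\tau$ tasks. The tasks' users remain independent, with probabilities $\lambda_k/\lambda$.

Condition also on the earlier blocks. If $q$ is not reset in block $i$, its admitted tasks go to server $e$ independently with probability $f_e-Y_e(i\tau)/\tau$. Hoeffding's inequality shows that w.h.p., throughout the block,

$$
Y(t)=Y(i\tau)\Big(1-\frac{A(t)-A(i\tau)}{\tau}\Big)+O(\sqrt\tau L).
$$

At the end of the block, the factor in parentheses is $O(D/\tau)$, by (14). Induction gives $\|Y(t)\|_\infty=O(\sqrt\tau L)=o(D)$ and shows that $q$ is never reset. Hence the work sent to server $e$ during any interval of length $y$ is at most

$$
f_ey+(1-\epsilon)f_eD+o(D).\tag{15}
$$

*Two Poisson families.* Give every task, admitted or not, an independent *base server* drawn from $r_k(f)$. Independently mark it as *spare* with probability $1/L$. Step 2 of the algorithm sends each admitted non-spare task to its base server.

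Let $\mathcal F_e^-$ consist of the non-spare tasks with base server $e$ and size at most $\theta-\eta$. Let $\mathcal F_e^+$ consist of the tasks of size at most $\theta+\eta$ that are spare or have base server $e$. Both families are Poisson, have load $f_e+o(1)$, and have the original deadline law. W.h.p., the set of tasks sent to $e$ contains $\mathcal F_e^-$ and is contained in $\mathcal F_e^+$.

*Deadlines.* Suppose a task on server $e$ misses its deadline $s\le T$. Let $t'$ be the last time before $s$ at which the server is idle or starts a task with deadline beyond $s$, with $t'=0$ if there is none.

After $t'$, the server is continuously busy. Apart from at most one task, it works on tasks that arrive at or after $t'$ and are due by $s$, and it does not finish them all. Let $t\ge t'$ be their earliest arrival time, and put $y=s-t\ge L^3$. Their total size $N$ satisfies

$$
N>f_ey-1.\tag{16}
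$$

If $y\le H$, bound $N$ using $\mathcal F_e^+$. The corresponding mean is $(f_e+o(1))m(y)$. Since $\min\{y,d\}\ge yd/H$, we have $m(y)\le(1-1/C_0)y$. By (2) and $y\ge L^3$, w.h.p. $N\le(1-1/C_0)f_ey+o(y)$, simultaneously for all such $t$ and $s$. This contradicts (16).

If $y>H$, consider the tasks of $\mathcal F_e^-$ with $t_j\le s<\beta_j$. They arrive after $t$, are sent to $e$, and are not counted in $N$. By (2), w.h.p. their total size is $(f_e+o(1))D$, simultaneously for all $s\in[H,T]$. Subtracting it from (15) gives $N\le f_ey-\epsilon f_eD+o(D)$. This again contradicts (16).

*Counting.* Apply (1) to the admitted tasks. Since $\mathbb E|T-A(T)|=O(D)$, their expected number is at least $\lambda R^*T-\mathbb E\sum_iC_i-O(D)$. In expectation, only $O(D)$ of them have deadlines beyond $T$. The pause between epochs has constant length, and the epochs are independent and identically distributed. Dividing by $\lambda T$ and using $T\ge D^4$ completes the proof. ∎

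## Appendix C: The Upper Bound in Theorem 2

Let $d=D$. Tasks run in order of arrival. A newcomer can violate only its own deadline, which happens when the total remaining work would exceed $D$. Removing a largest waiting task restores feasibility, so the scheme discards only that task.

Fix a small constant $\eta_0>0$ and let $0<\eta\le\eta_0$. The positive constants below do not depend on $\eta$ or $D$. Let $B_x(s,t)$ be the total size of the tasks of size at most $x$ arriving in $(s,t]$.

*Short tasks.* Take $x=\theta-\eta$, for which the load is at most $1-c\eta$. A task of size at most $x$ that arrives at $t$ can be discarded at $t'\in[t,t+D]$ only if $B_x(t'-D,t')>D-1$. The exponential maximal inequality on $[t-D,t+D]$ bounds the probability of this by $Ce^{-c\eta^2D}$.

*Idle time.* Take $x=\theta+\eta$, for which the load is at least $1+c_1\eta$. Let $Q(t)$ be the remaining size of the running task and of the waiting tasks of size at most $x$.

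If the last discard of a task of size at most $x$ occurred at time $s$, then $Q(s)>D-1$, and so

$$
Q(t)\ge D-1+B_x(s,t)-(t-s).
$$

If there has been no such discard, then $Q(t)\ge B_x(0,t)-t$, which tends to infinity almost surely. The exponential maximal inequality, applied backward from $t$, gives

$$
\limsup_{t\to\infty}\mathbb P\big(Q(t)<D-1-b\big)\le e^{-c\eta b}\qquad(b>0).\tag{17}
$$

Taking $\eta=\eta_0$ and $b=D-2$ shows that the long-run idle fraction is at most $e^{-cD}$.

*Long tasks.* Keep $x=\theta+\eta$ and take $b=c_1\eta D/4$. Consider a task larger than $x$ that arrives at time $t$ and finds $Q(t)\ge D-1-b>D/2$. While it waits, no task of size at most $x$ is discarded. If it is served, it is therefore still waiting at time $t+D/2$.

The remaining work never exceeds $D$, so this requires $B_x(t,t+D/2)\le D/2+1+b$. The left side has mean at least $D/2+2b$, so the probability is at most $Ce^{-c\eta^2D}$. Poisson arrivals see time averages. Combining this with (17), the long-run probability of serving a task of any given size above $x$ is at most $Ce^{-c\eta^2D}$.

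Finally, $\alpha_j\nu_j=|\alpha_j-\theta|/\theta$, and $g$ is bounded near $\theta$. By (1), the gap is

$$
O\Big(\int_0^{\eta_0}\eta e^{-c\eta^2D}\,d\eta+e^{-cD}\Big)=O(1/D).\qquad∎
$$
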